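# Long-run cut-offs in timing games with informational externalities: their exact order, and an example in which they oscillate

Claude

*Autonomous unpublished manuscript*

## Introduction

A firm that sees its rivals persist with an uncertain project becomes more tolerant of its own disappointing results, and its persistence reassures the rivals in turn. But the more tolerant firms become, the less their persistence reveals. This paper determines where the two effects balance in the long run.

We use the timing game of Rosenberg, Solan and Vieille (2004), henceforth RSV. Each of $N\ge2$ players operates a one-arm bandit, and the bandits are either all good or all bad. Payoffs are private, while exits are public and irreversible. We keep RSV's assumptions: the likelihood ratio of a payoff has a density and is unbounded in both directions, and we consider equilibria in which all players enter.

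RSV show that a player leaves when her private belief falls below a cut-off. Write $\pi_n^i$ for the cut-off of player $i$ at stage $n$ if nobody has left. They prove that $\pi^i_n\to0$ for at least one player (their statement **P3**). For symmetric equilibria, they bound $\pi_n^i$ in terms of a survival probability that itself depends on all earlier cut-offs (**P6**). The speed of convergence is left implicit.

We show how far these statements can be improved. Our first result gives matching lower and upper bounds. In every such equilibrium, symmetric or not, and for every player, $\pi_n^i$ lies between two constant multiples of
$$n^{-\kappa}e^{-cn}.$$
The numbers $c$ and $\kappa$ are explicit, and depend on neither the prior nor the discount factor. The law of the first exit is determined with the same precision, in both states.

Our second result shows that this precision cannot be improved in general. For each discount factor we construct a three-player game in which, in every equilibrium, $n^{\kappa}e^{cn}\pi_n^i$ is eventually much larger at odd stages than at even ones. The gap can be made as large as one wishes. The game is stationary and its payoffs have smooth densities, yet $\pi^i_{n+1}/\pi^i_n$ has no limit.

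The closest work is Harel, Mossel, Strack and Tamuz (2021). They study myopic agents whose actions are reversible, and estimate the probability of a long wrong consensus up to a factor $e^{o(n)}$. The exponent $c$ is theirs, in the sense that it solves their fixed-point equation. So is the observation that the resulting rate can stay bounded as $N$ grows. Huang, Strack and Tamuz (2024) bound the speed of learning of forward-looking agents, and Rospuskova (2026) shows that, with symmetric signals, myopic agents learn strictly faster in groups. All these results are on the exponential scale. What is new here is the factor $n^{-\kappa}$, the bounded error, the coverage of asymmetric equilibria, and the example.

Within the literature on exit games, the published version of RSV (2007) treats two players. Murto and Välimäki (2011) analyze information aggregation among many players whose good news is conclusive.

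The factor $n^{-\kappa}$ is an analog of Bramson's (1978) logarithmic correction for branching Brownian motion. Berestycki, Penington and Tough (2025) obtain that correction for a related free boundary problem. Our ballot estimates are of a kind that is standard for branching random walks, see Addario-Berry and Reed (2009) and Aïdékon and Shi (2014). The difficulty specific to the game is that there are $N$ unknown boundaries, each determined by the others only up to an error that reflects the option value of waiting.

Section 1 describes the model and Section 2 states the results. The example is built in Section 3. Section 4 reduces the equilibrium conditions to inequalities on a random walk. Sections 5 and 6 prove the two theorems, and Section 7 concludes. Two technical lemmas are proven in the appendix.

## 1 The model

### 1.1 Rules and assumptions

There are $N\ge2$ players, and we set $m:=N-1$. The common type $\Theta$ is $H$ with probability $p_0\in(0,1)$, and $L$ otherwise. At each stage $n=0,1,\dots$, the active players simultaneously choose whether to stay or to drop out for good. Exits are observed by all.

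If player $i$ stays at stage $n$, she receives and privately observes a payoff $X_n^i$. After dropping out she receives zero. The discount factor is $\delta\in(0,1)$. Under $\mathbf P_\theta:=\mathbf P(\cdot\mid\Theta=\theta)$, payoffs are i.i.d. across stages and players, with density $f_\theta$ and mean $\mu_\theta$. The following assumptions are those of RSV.

- **A1.** Payoffs have finite variance.
- **A2.** $\mu_H>0>\mu_L$.
- **A3.** $f_H$ and $f_L$ are continuous and have the same support.
- **A4.** The ratio $f_H(X^i_n)/f_L(X^i_n)$ has a density, and its support has infimum $0$ and supremum $+\infty$.

Set $Z_n^i:=\ln\big(f_H(X^i_{n-1})/f_L(X^i_{n-1})\big)$ and $S_n^i:=Z_1^i+\dots+Z_n^i$. Indices are dropped when they play no role. The *private belief* $p_n^i$ has log-odds $\ell_0+S_n^i$, where $\ell_0:=\ln\frac{p_0}{1-p_0}$.

### 1.2 Cut-offs

An equilibrium is a Nash equilibrium, possibly mixed or asymmetric. A symmetric one exists (RSV, Theorem 2.2). We say that *all players enter* if they all stay at stage 0 with probability one. This is automatic when $p_0\mu_H+(1-p_0)\mu_L>0$.

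Let $\tau^i$ be the stage at which the plan of player $i$ calls for dropping out, provided nobody has left earlier. The first exit occurs at stage $T:=\min_i\tau^i$. Let $\pi_n^i$ be the private belief that makes player $i$ indifferent at stage $n$ when nobody has left. RSV denote these objects by $\tau^i(\blacksquare)$ and $\pi^i_n(\blacksquare)$. In equilibrium, $\tau^i=\inf\{n\ge1:p^i_n\le\pi^i_n\}$ a.s., see Lemma 4.1.

### 1.3 Two constants

The function $\Lambda(t):=\ln\mathbf E_L[e^{tZ}]$ is continuous and strictly convex on $[0,1]$, smooth on $(0,1)$, and zero at both ends. Define
$$c:=\max_{t\in[0,1]}\frac{-\Lambda(t)}{t+1/m}>0 .$$
The strictly convex function $\Lambda(t)+c(t+1/m)$ has minimum zero. Hence the maximizer $\lambda$ is unique, lies in $(0,1)$, and is characterized together with $c$ by
$$\Lambda'(\lambda)=-c,\qquad \Lambda(\lambda)+c\lambda=-c/m. \tag{1}$$
We set
$$\kappa:=\frac{3}{2(\lambda+1/m)},\qquad b_n^*:=cn+\kappa\ln(n+1).$$

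## 2 Main results

### 2.1 The order of the cut-offs

**Theorem 2.1 (exact order)** *Assume **A1–A4**. There is a constant $C$, which depends only on $N,p_0,\delta,f_H,f_L$, such that the following holds. In every equilibrium in which all players enter, for every player $i$ and stage $n\ge1$, each of the following quantities lies in $[1/C,C]$:*

**R1** $\quad n^\kappa e^{cn}\,\pi_n^i$;

**R2** $\quad(n^\kappa e^{cn})^{1/(N-1)}\,\mathbf P_L(\tau^i\ge n)$;

**R3** $\quad(n^\kappa e^{cn})^{N/(N-1)}\,\mathbf P_\theta(T=n)$, *for both $\theta=H$ and $\theta=L$.*

By **R1**, the cut-offs of any two players, in any two such equilibria, stay within a bounded factor of each other forever. In particular, **P3** holds for all players.

Statement **R3** complements RSV's result that the first exit tends to come later in state $H$. The likelihood ratio of the event $\{T=n\}$ stays bounded away from zero and infinity. However late the first exit occurs, its date carries only a bounded amount of evidence on the type.

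Suppose for instance that payoffs are Gaussian with variance $\sigma^2$, and set $d:=(\mu_H-\mu_L)^2/(2\sigma^2)$. Then $\Lambda(t)=-d\,t(1-t)$, which gives
$$\lambda=\frac1{\sqrt N+1},\qquad c=d\,\frac{\sqrt N-1}{\sqrt N+1},\qquad\kappa=\frac{3(N-1)}{2\sqrt N}.$$
The probability that the first exit occurs at stage $n$ is then of order $n^{-3\sqrt N/2}\exp\big(-ndN/(\sqrt N+1)^2\big)$.

### 2.2 The bounds cannot be replaced by a limit

**Theorem 2.2 (persistent oscillations)** *Let $\delta\in(0,1)$ and $\Gamma>1$ be given. There is a three-player game with discount factor $\delta$ that satisfies **A1–A4** and has the following property. In every equilibrium all players enter, and for every player $i$,*
$$\liminf_{n\text{ odd}}\;n^\kappa e^{cn}\pi_n^i\ \ge\ \Gamma\,\limsup_{n\text{ even}}\;n^\kappa e^{cn}\pi_n^i\ >\ 0 .$$

In this game $\pi^i_{n+1}/\pi^i_n$ does not converge. Hence no relation of the form $\pi_n^i\sim Kn^{-a}e^{-a'n}$ holds, whatever the constants. Moreover, the gap between the two bounds in **R1** cannot be controlled in terms of $N$ and $\delta$ alone.

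### 2.3 Discussion

RSV (Section 2.4) ask how cut-offs respond to the number of players and to the variance of payoffs. Theorem 2.1 answers this for late stages. The exponent $c$ is strictly increasing in $N$, and in the Gaussian case it is strictly decreasing in $\sigma^2$. So if a player is added, or the Gaussian variance is lowered, the ratio of the new cut-offs to the old ones tends to zero. This holds whichever equilibria with full entry are selected.

The benefit from adding players is nevertheless limited. The exponential rate in **R3** is
$$\frac{Nc}{N-1}=\max_{t\in[0,1]}\frac{-\Lambda(t)}{t+(1-t)/N}.$$
By Jensen's inequality it is at most $-\mathbf E_L[Z]$, the relative entropy of a single payoff. This is the bound of Harel et al. (2021), here for patient players.

## 3 An example

We now define the game of Theorem 2.2. It has $N=3$ and $p_0=2/3$, and depends on a large parameter $M$.

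Let $\zeta$ have density $6/7$ on $[-1,0]$ and $1/42$ on $(0,6]$, so that $\mathbf E[\zeta]=0$. Let $G$ be an independent standard Gaussian variable. Denote by $g$ the density of $Y:=M\zeta+G$, and set $\varphi(t):=\ln\mathbf E[e^{tY}]$. Since $\zeta$ is within $1/M$ of each end of its support with probability of order $1/M$,
$$\varphi(-t)=tM+O(\ln M),\qquad\varphi(t)=6tM+O(\ln M),$$
uniformly in $t\in[0,1]$.

By continuity, there is $\lambda\in(0,1)$ with $3\varphi(-\lambda)=\varphi(1-\lambda)$. Set $c:=2\varphi(-\lambda)$. As $M\to\infty$,
$$\lambda\to2/3,\qquad c/M\to4/3. \tag{2}$$

Let $Z$ have density
$$e^{-\lambda(z+c)-\varphi(-\lambda)}g(z+c)\ \text{ in state }L,\qquad e^{(1-\lambda)(z+c)-\varphi(1-\lambda)}g(z+c)\ \text{ in state }H .$$
The ratio of the second density to the first is $e^z$, so $Z$ is its own log-likelihood ratio. The payoff is the increasing affine function of $Z$ for which $\mu_H=1$ and $\mu_L=-1$.

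Both densities are smooth and positive, with Gaussian tails, so **A1–A4** hold. Staying at stage 0 is worth at least $1/3$, so all players enter in every equilibrium. Finally, $\Lambda(t)=\varphi(t-\lambda)-\varphi(-\lambda)-tc$. Hence (1) holds with $m=2$, and $\lambda$ and $c$ are indeed the constants of Section 1.3.

The idea behind the example is overreaction. When the cut-offs at some stage are demanding, the survival of two opponents is very good news. The next cut-offs are then so lenient that survival says much less, and the following ones are demanding again.

To be more specific, let $x_n$ be the distance from $b_n^*$ to minus the log-odds of the cut-off, in units of $M$. Section 6 shows that, up to small errors,
$$x_{n+1}=-\tfrac43(1+y_n),\qquad y_n=\min\{x_n,\,x_{n-1}+1\}.$$
This recursion has an unstable fixed point at $-4/7$. The orbit that starts from $x_1=-4/3$ alternates forever between two intervals, one on each side of that point. The alternation survives small errors, and this is why it occurs in all equilibria.

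## 4 Beliefs

Fix an equilibrium in which all players enter. The first lemma is due to RSV (Theorem 2.3, Lemma 4.8 and Lemma 6.2). We include a short proof, since we need it for $N$ players and with an explicit constant. Set
$$K_0:=|\ell_0|+\big|\ln(|\mu_L|/\mu_H)\big|-\ln(1-\delta).$$

**Lemma 4.1** *The cut-offs are well defined. Define $b_n^i$ by $\ln\frac{\pi_n^i}{1-\pi_n^i}=\ell_0-b_n^i$. Then $\tau^i=\inf\{n\ge1:S_n^i\le-b_n^i\}$ a.s., and*
$$|b_n^i-\ln R_n^i|\le K_0,\qquad\text{where }R_n^i:=\prod_{j\ne i}\frac{\mathbf P_H(\tau^j\ge n)}{\mathbf P_L(\tau^j\ge n)}.$$

**Proof.** We argue by induction on $n$, assuming that $\mathbf P(\tau^j\ge n)>0$ for all $j$. If nobody has left before stage $n$ and $S_n^i=s$, the posterior odds of player $i$ are $R_n^ie^{\ell_0+s}$.

Consider a continuation plan that stays at stage $n$. It yields some amount $a_H$ in state $H$ and $-a_L$ in state $L$, with $|\mu_\theta|\le a_\theta\le|\mu_\theta|/(1-\delta)$. The set of feasible pairs $(a_H,a_L)$ does not depend on the past payoffs of player $i$, because the others see only that she is active.

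Staying is therefore strictly optimal if the posterior odds exceed $\inf a_L/a_H$, and strictly suboptimal if they are below this number. This defines $b_n^i$ and gives the bound. Ties have probability zero, since $S_n^i$ has a density. Since $Z$ is unbounded above, $\mathbf P(\tau^i\ge n+1)>0$. ■

For a real sequence $\beta$, define
$$U_n(\beta):=\mathbf P_L(S_k>-\beta_k\text{ for }1\le k\le n),\qquad U_0(\beta):=1.$$
Thus $\mathbf P_L(\tau^j\ge n)=U_{n-1}(b^j)$. We also set $\eta:=\mathbf P_H(S_k>K_0\text{ for all }k\ge1)$. This number is positive, because $S_k\to+\infty$ under $\mathbf P_H$ and the first step is unbounded above.

**Lemma 4.2** *Set $K_1:=K_0+m\ln(1/\eta)$. For all $i$ and $n\ge1$, one has $\mathbf P_H(\tau^i\ge n)\ge\eta$ and*
$$\Big|b_n^i+\sum_{j\ne i}\ln U_{n-1}(b^j)\Big|\le K_1. \tag{3}$$
*Moreover, there is $K$, independent of the equilibrium, such that*
$$b_n^i\ge-K,\qquad\Big|b_n^i+\sum_{j\ne i}\ln U_n(b^j)\Big|\le K. \tag{4}$$

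**Proof.** The law of $Z$ under $\mathbf P_H$ stochastically dominates its law under $\mathbf P_L$, and the event $\{\tau^j\ge n\}$ is increasing in the steps. Hence $R_n^i\ge1$, so that $b_n^i\ge-K_0$. It follows that $\eta\le\mathbf P_H(\tau^i\ge n)\le1$, and (3) follows from Lemma 4.1.

Set $b_0^j:=0$. Since $U_n$ is non-increasing in $n$, (3) gives $b_n^j\ge b_{n-1}^j-2K_1$. A player who stayed at stage $n-1$ thus stays at stage $n$ whenever $Z_n>2K_1$. Therefore
$$\mathbf P_L(Z>2K_1)\,U_{n-1}(b^j)\le U_n(b^j)\le U_{n-1}(b^j).$$
The probability on the left is positive by **A4**, and (4) follows from (3). ■

## 5 Proof of Theorem 2.1

In this section, $C$ denotes a constant that may change from line to line. It never depends on the stage or on the equilibrium.

### 5.1 Two estimates on random walks

Let $W$ be a random walk with $W_0=0$ and centered step $\xi$, and set $V_k:=W_k+a\ln(k+1)$. Given $A\ge1$, we say that $V$ is *$A$-regular* if $\mathbf E[\xi^2]\ge1/A$, $\mathbf E|\xi|^3\le A$ and $0\le a\le A$. In the next two lemmas, which are proven in the appendix, $C$ and $w$ depend only on $A$.

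**Lemma 5.1** *Let $V$ be $A$-regular. For all $\gamma\ge1/A$, $|z|\le x$, $u\ge0$ and $n\ge0$,*
$$\mathbf E\Big[e^{-\gamma(V_n-z)};\ \min_{k\le n}V_k\ge-x,\ V_n\ge z+u\Big]\le C(1+x)^5e^{-\gamma u/2}(n+1)^{-3/2}.$$

**Lemma 5.2** *(i) Let $V_k=W_k+f_k$, where $f$ is any concave sequence with $f_0=0$. For $z\ge0$, $z'\in\mathbf R$ and $n\ge1$,*
$$\mathbf P\Big(\min_{k\le n}V_k\ge-z,\ V_n\le z'\Big)\ge\frac1n\,\mathbf P(-z\le V_n\le z').$$
*(ii) There is $w>0$ such that, for every $A$-regular $V$ and every $n\ge0$,*
$$\mathbf P\Big(\min_{k\le n}V_k\ge-w,\ V_n\le w\Big)\ge C^{-1}(n+1)^{-3/2}.$$

We apply these lemmas after a change of measure. For $t\in(0,1)$, let $\mathbf Q_t$ make the steps $Z_k$ i.i.d., with density $e^{tZ-\Lambda(t)}$ with respect to $\mathbf P_L$. Under $\mathbf Q_t$, the variable $Z$ has mean $\Lambda'(t)$ and finite moments of all orders. If an event $E$ is determined by the first $n$ steps, then
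$$\mathbf P_L(E)=e^{n\Lambda(t)}\,\mathbf E_{\mathbf Q_t}[e^{-tS_n};E]. \tag{5}$$

### 5.2 The effect of lowering a boundary

The next proposition is the key to asymmetric equilibria. Lowering a boundary by $h$ raises the log-probability of survival by at most a fraction of $h$, up to a constant. The bound is uniform in the horizon and in the shape of the boundary.

**Proposition 5.3** *Let $K\ge0$. There are $\alpha<1$ and $C$ such that, for all $n\ge1$, all $h\ge0$ and all sequences $\beta\ge-K$,*
$$U_n(\beta+h)\le Ce^{\alpha h}U_n(\beta).$$

**Proof.** Let $t_0\in(0,1)$ minimize $\Lambda$. Set $\rho:=e^{\Lambda(t_0)}$, and fix $\alpha\in(t_0,1)$. Under $\mathbf Q_{t_0}$ the walk $S$ is centered. For $1\le k\le n$, set
$$q_k:=\mathbf P_L(K+S_r>-\beta_{k+r}\text{ for }1\le r\le n-k),$$
so that $q_n=1$. This is the probability of surviving from level $K$ at stage $k$. Survival is more likely from higher levels. We compare both sides of the claim with
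$$\Sigma:=\sum_{k=1}^n\rho^kk^{-3/2}q_k .$$

**Step 1: $U_n(\beta+h)\le Ce^{\alpha h}\Sigma$.** Let $\nu:=\inf\{k\ge1:h+S_k\le K\}$. By the Markov property,
$$U_n(\beta+h)\le\sum_{k=1}^n\mathbf P_L(\nu=k)\,q_k+\mathbf P_L(\nu>n).$$
On $\{\nu>k\}$ one has $\min_{r\le k}S_r\ge-h$. Apply (5), and Lemma 5.1 with $a=0$, $x=h$, $z=-h$ and $u=0$. For every $k\ge0$ this gives
$$\mathbf P_L(\nu>k)\le C\rho^ke^{t_0h}(1+h)^5(k+1)^{-3/2}\le Ce^{\alpha h}\rho^{k+1}(k+1)^{-3/2}.$$
The claim follows, since $\mathbf P_L(\nu=k)\le\mathbf P_L(\nu>k-1)$ and $q_n=1$.

**Step 2: $\Sigma\le CU_n(\beta)$.** Let $w$ be given by Lemma 5.2(ii) for the walk $S$ under $\mathbf Q_{t_0}$. By **A4**, the support of $Z$ contains points $z_-\le-2w-3$ and $z_+\ge K+w+2-z_-$. For $k\ge2$, let $E_k$ be the event on which

- $|Z_1-z_+|<1$;
- $S_r-S_1\ge-w$ for $1\le r\le k-1$, and $S_{k-1}-S_1\le w$;
- $|Z_k-z_-|<1$.

Set $z_0:=z_+-1-w$. On $E_k$ one has $K<S_k<z_0<S_r$ for all $1\le r<k$. The events $E_k$ are therefore disjoint, and $E_k$ implies survival up to stage $k$.

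The three conditions involve disjoint sets of steps, so $\mathbf Q_{t_0}(E_k)\ge C^{-1}k^{-3/2}$. Since $S_k<z_0$ on $E_k$, (5) gives $\mathbf P_L(E_k)\ge C^{-1}\rho^kk^{-3/2}$. Hence
$$U_n(\beta)\ge\sum_{k=2}^n\mathbf P_L(E_k)\,q_k\ge C^{-1}\sum_{k=2}^n\rho^kk^{-3/2}q_k .$$
The remaining term of $\Sigma$ is covered by $U_n(\beta)\ge\mathbf P_L(Z>K)\,q_1$. ■

### 5.3 All players use comparable cut-offs

**Lemma 5.4** *For every player $i$ and every $n\ge1$,*
$$|b_n^i+m\ln U_n(b^i)|\le C. \tag{6}$$

**Proof.** Fix $n$, and set $\Delta:=\max_{k\le n}\max_{i,j}(b_k^i-b_k^j)$. This number is finite and non-negative. Subtract the relations (4) for players $i$ and $j$, and use Proposition 5.3. For $k\le n$,
$$b_k^i-b_k^j\le\ln\frac{U_k(b^i)}{U_k(b^j)}+2K\le\ln\frac{U_k(b^j+\Delta)}{U_k(b^j)}+2K\le\alpha\Delta+C.$$
Thus $\Delta\le C/(1-\alpha)$. By Proposition 5.3 again, $|\ln U_n(b^j)-\ln U_n(b^i)|\le C$ for all $j$. Substituting into (4) gives (6). ■

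### 5.4 Proof of R1 and R2

Fix a player, and write $b$ for $b^i$. Set $e_k:=b_k-b_k^*$ and
$$W_k:=S_k+ck,\qquad V_k:=S_k+b_k^*=W_k+\kappa\ln(k+1).$$
The player stays as long as $V_k>-e_k$. By (1), $W$ is centered under $\mathbf Q_\lambda$, so $V$ is $A$-regular for some $A\ge1/\lambda$. Using (1) and the identity $(\lambda+1/m)\kappa=3/2$, equality (5) becomes
$$\mathbf P_L(E)=e^{-b_n^*/m}(n+1)^{3/2}\,\mathbf E_{\mathbf Q_\lambda}[e^{-\lambda V_n};E]. \tag{7}$$

Fix $n$, and set $D:=\max_{k\le n}|e_k|$ and $D^-:=\max_{k\le n}\max\{0,-e_k\}$. We bound each of these numbers in terms of the other.

**Step 1: a bound on $D^-$.** Let $k\le n$ and $u\ge0$. Apply (7), and Lemma 5.1 with $x=D$ and $z=-e_k$. We obtain
$$\mathbf P_L(\tau^i>k,\ S_k\ge-b_k+u)\le C(1+D)^5e^{-\lambda u/2}\,e^{-b_k^*/m+\lambda e_k}. \tag{8}$$
For $u=0$, the left-hand side is $U_k(b)$. Combining with (6) yields $(1+m\lambda)e_k\ge-C-5m\ln(1+D)$. Therefore
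$$D^-\le C+C\ln(1+D). \tag{9}$$

**Step 2: a bound on $D$.** Let $w$ be given by Lemma 5.2(ii) for $V$. That lemma and (7) give
$$U_k(b^*+w+1)\ge C^{-1}e^{-b_k^*/m}.$$
Up to stage $n$ one has $b+D^-\ge b^*$. Applying Proposition 5.3 with $\beta=b$ and $h=D^-+w+1$, we get $U_k(b)\ge C^{-1}e^{-D^-}e^{-b_k^*/m}$ for $k\le n$. By (6), this gives $e_k\le mD^-+C$. Therefore
$$D\le mD^-+C. \tag{10}$$

Together, (9) and (10) give $D\le C+C\ln(1+D)$. Since $D$ is finite, it is bounded by a constant that does not depend on $n$. Using (6) once more, we have proven that
$$|b_n^i-b_n^*|\le C,\qquad|\ln U_n(b^i)+b_n^*/m|\le C. \tag{11}$$

Since $b_n^i\ge-K$, the ratio $\pi_n^i/e^{-b_n^i}$ is bounded above and away from zero. This proves **R1**. Since $b_n^*-b_{n-1}^*$ is bounded, **R2** follows as well. ■

### 5.5 Proof of R3

The upper bounds follow from (11), because $\mathbf P_L(T=n)\le\prod_iU_{n-1}(b^i)$ and
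$$\mathbf P_H(T=n)\le\sum_i\mathbf E_L[e^{S^i_n};\tau^i=n]\le\sum_ie^{-b_n^i}U_{n-1}(b^i).$$

For the lower bounds, fix a player $i$. By (8) and (11), there is a constant $u>0$ such that the event
$$B_n:=\{\tau^i>n,\ S_n^i<-b_n^i+u\}$$
satisfies $\mathbf P_L(B_n)\ge U_n(b^i)/2$ for all $n\ge0$. Since $S_n^i\ge-b_n^i$ on $B_n$, we also have $\mathbf P_H(B_n)\ge e^{-b_n^i}\mathbf P_L(B_n)$.

By (11), the differences $b_{n+1}^i-b_n^i$ are bounded. So there is a constant $u'$ such that $B_n$ and $Z^i_{n+1}\le-u'$ together imply $\tau^i=n+1$. Hence
$$\mathbf P_\theta(T=n+1)\ge\mathbf P_\theta(B_n)\,\mathbf P_\theta(Z\le-u')\prod_{j\ne i}\mathbf P_\theta(\tau^j>n).$$
The middle factor is positive by **A4**. The product is at least $C^{-1}e^{-b_n^*}$ if $\theta=L$, and at least $\eta^m$ if $\theta=H$. In both cases the right-hand side is at least $C^{-1}e^{-(1+1/m)b_n^*}$, as required. ■

## 6 Proof of Theorem 2.2

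We consider the game of Section 3, with $\delta$ fixed and $M\to\infty$. Constants are now independent of $M$, and all error terms are uniform in the stage and in the equilibrium. By (2), and since $\kappa<3$,
$$b_n^*-b_{n-1}^*=\tfrac43M+o(M). \tag{12}$$

### 6.1 Survival probabilities

**Lemma 6.1** *Let $n\ge1$, $x_0=0$ and $x_1,\dots,x_n\in[-1.4,\,0.6]$. Set $b_k:=b_k^*+Mx_k$ and $y_n:=\min\{x_n,x_{n-1}+1\}$. Then, uniformly in $n$ and in $(x_k)$,*
$$\ln U_n(b)=-b_n^*/2+\lambda My_n+o(M).$$

**Proof.** Set $v_k:=V_k/M$. Survival means that $v_k>-x_k$ for $1\le k\le n$. Under $\mathbf Q_\lambda$, the steps of $W/M$ are distributed as $\zeta+G/M$. Hence $v$ is $A$-regular, with $A$ independent of $M$.

**Step 1: the upper bound.** Apply (7), and Lemma 5.1 to $v$ with $\gamma=\lambda M$, $x=1.4$, $z=-x_n$ and $u=0$. This gives
$$U_n(b)\le C\exp(-b_n^*/2+\lambda Mx_n).$$
The same bound holds at stage $n-1$, including when $n=1$. Since $U_n\le U_{n-1}$, (2) and (12) also yield
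$$U_n(b)\le\exp\big(-b_n^*/2+\lambda M(x_{n-1}+1)+o(M)\big).$$
The smaller of the two bounds is the desired one.

**Step 2: two elementary estimates.** Fix $\varepsilon\in(0,1/8)$, and let $M$ be large given $\varepsilon$. Each increment of $v$ has the form $\zeta+G/M+O(1/M)$. So, given the past, it falls in any prescribed subinterval of $[-1,6]$ of length $\varepsilon$ with probability at least $\varepsilon/300$.

Next, the density of a sum of $j$ copies of $\zeta$ is at least $C^{-1}j^{-1/2}$ on $[-\sqrt j/2,\sqrt j/2]$. For large $j$ this is the local limit theorem for bounded densities. For each remaining $j$, the density is bounded away from zero on compact subsets of $(-j,6j)$. The Gaussian part of $W_j/M$ lies in $[-\sqrt j/4,\sqrt j/4]$ with probability at least $1/2$. Therefore, for all $j\ge1$,
$$\text{the density of }W_j/M\text{ is at least }C^{-1}j^{-1/2}\text{ on }[-\sqrt j/4,\sqrt j/4]. \tag{13}$$

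**Step 3: the lower bound.** For $n\ge3$, let $E$ be the event on which

- (a) $v_1\in(1.4,\ 1.4+\varepsilon)$;
- (b) $v_k\ge v_1$ for $1\le k\le n-2$, and $v_{n-2}\le v_1+\varepsilon$;
- (c) $v_{n-1}\in(1-y_n+2\varepsilon,\ 1-y_n+3\varepsilon)$;
- (d) $v_n\in(-y_n+3\varepsilon,\ -y_n+4\varepsilon)$.

If $n=2$ we impose only (c) and (d), and if $n=1$ only (d). Since $1.4\ge-x_k$, $1-y_n\ge-x_{n-1}$ and $-y_n\ge-x_n$, the event $E$ implies survival up to stage $n$.

Because $y_n\in[-1.4,0.6]$, each of (a), (c) and (d) asks that one increment fall in a subinterval of $[-1,6]$ of length $\varepsilon$. Each thus has conditional probability at least $\varepsilon/300$.

Condition (b) is void if $n=3$. Otherwise it involves $j:=n-3$ steps of $W/M$, shifted by the concave sequence $f_r:=(\kappa/M)\ln(1+r/2)$. For large $M$ one has $0\le f_j\le\sqrt j/8$. By Lemma 5.2(i) with $z=0$ and $z'=\varepsilon$, and by (13), condition (b) has probability at least $C^{-1}\varepsilon j^{-3/2}$.

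Altogether, $\mathbf Q_\lambda(E)\ge C^{-1}\varepsilon^4(n+1)^{-3/2}$. By (7) and (d),
$$U_n(b)\ge C^{-1}\varepsilon^4\exp\big(-b_n^*/2+\lambda M(y_n-4\varepsilon)\big).$$
Since $\varepsilon$ is arbitrary, the lemma follows. ■

### 6.2 Odd and even stages

We first check that the constant $K_1$ in (3) does not grow with $M$. Here $K_0=\ln2-\ln(1-\delta)$, and
$$1-\eta\le\sum_{k\ge1}\mathbf E_L[e^{S_k};S_k\le K_0]\le e^{K_0}\sum_{k\ge1}e^{k\Lambda(\lambda)}.$$
The right-hand side tends to zero, since $\Lambda(\lambda)=-c(\lambda+1/2)\to-\infty$. So $K_1$ stays bounded.

Take any equilibrium, and set
$$x_0^i:=0,\qquad x_n^i:=(b_n^i-b_n^*)/M,\qquad y_n^i:=\min\{x_n^i,x_{n-1}^i+1\}.$$
Let $\varepsilon:=10^{-3}$. By (2), (3), (12) and Lemma 6.1, the following holds once $M$ is large enough. One has $|x_1^i+4/3|\le\varepsilon$, and
$$\Big|x_{n+1}^i+\frac43+\frac23\sum_{j\ne i}y_n^j\Big|\le\varepsilon \tag{14}$$
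whenever $x_k^j\in[-1.4,0.6]$ for all $j$ and all $k\le n$.

**Lemma 6.2** *For all players $i,j$ and all $n\ge0$, one has $|x_n^i-x_n^j|\le6\varepsilon$, and*
$$x_n^i\in[-1.36,\,-0.8]\ \text{ if $n$ is odd},\qquad x_n^i\in[-0.3,\,0.5]\ \text{ if $n$ is even}.$$

**Proof.** The claim holds for $n=0$ and $n=1$. Assume that it holds up to stage $n\ge1$. Then (14) applies, and $|y_n^i-y_n^j|\le6\varepsilon$. Subtracting (14) for two players gives
$$|x_{n+1}^i-x_{n+1}^j|\le\tfrac23\cdot6\varepsilon+2\varepsilon=6\varepsilon.$$
Replacing each $y_n^j$ by $y_n^i$ in (14) gives
$$\big|x_{n+1}^i+\tfrac43(1+y_n^i)\big|\le9\varepsilon<0.01. \tag{15}$$
The same inequality holds at all earlier stages. We now drop the index $i$.

If $n$ is odd, then $y_n=x_n$, so $1+y_n\in[-0.36,0.2]$. By (15), $x_{n+1}\in[-0.28,0.49]$.

If $n$ is even, then $y_n=\min\{x_n,1+x_{n-1}\}\ge-0.36$. We claim that $y_n\le0.01$. This is clear if $1+x_{n-1}\le0$. Otherwise $1+y_{n-1}=1+x_{n-1}>0$, and (15) at stage $n-1$ gives $x_n\le0.01$. Thus $1+y_n\in[0.64,1.01]$, and (15) gives $x_{n+1}\in[-1.36,-0.84]$. ■

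To conclude, note that $b_n^i\to\infty$ and $e^{\ell_0}=2$. Hence $n^\kappa e^{cn}\pi_n^i\sim2e^{-Mx_n^i}$ as $n\to\infty$. By Lemma 6.2, the lower limit of this sequence along odd stages is at least $2e^{0.8M}$. Its upper limit along even stages lies between $2e^{-0.5M}$ and $2e^{0.3M}$. Theorem 2.2 follows by taking $M$ large enough, with $e^{M/2}\ge\Gamma$. ■

## 7 Concluding remarks

### 7.1 The role of the discount factor

Equilibrium behavior enters the proofs only through Lemma 4.1, and $\delta$ enters that lemma only through $K_0$. This is why $c$ and $\kappa$ do not depend on patience. The constant $C$ of Theorem 2.1 does depend on $\delta$ and on $N$, so the theorem describes late stages of a fixed game. It does not describe the limits $\delta\to1$ or $N\to\infty$.

### 7.2 Two players

The example uses highly informative payoffs, and exploits a feedback whose slope $(N-1)\lambda$ exceeds one. With two players this slope is always below one, so the same construction is not available. We do not know whether $n^\kappa e^{cn}\pi_n^i$ converges in all two-player games, or with weakly informative Gaussian payoffs.

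## Appendix

### A Random walks

We prove Lemmas 5.1 and 5.2 with constants that depend only on $A$, as Section 6 requires. Write $f_k:=a\ln(k+1)$ and $\sigma^2:=\mathbf E[\xi^2]$. Let $\Phi$ be the standard normal c.d.f.

We use two classical results. The Berry–Esseen inequality states that
$$\sup_y\big|\mathbf P(W_n\le y)-\Phi(y/(\sigma\sqrt n))\big|\le C/\sqrt n .$$
Its analog for the extremum of the walk, due to Nagaev (1970), states that
$$\sup_{x\ge0}\Big|\mathbf P\big(\min_{k\le n}W_k\ge-x\big)-\big(2\Phi(x/(\sigma\sqrt n))-1\big)\Big|\le C/\sqrt n .$$
In both, $C$ depends only on a bound on $\mathbf E|\xi|^3/\sigma^3$. They imply that, for all $x\ge0$, $y\in\mathbf R$ and $n\ge0$,
$$\mathbf P(y\le W_n\le y+x)\le\frac{C(1+x)}{\sqrt{n+1}},\qquad\mathbf P\big(\min_{k\le n}W_k\ge-x\big)\le\frac{C(1+x)}{\sqrt{n+1}}. \tag{16}$$
The same bounds hold for $-W$.

#### A.1 Proof of Lemma 5.1

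**Step 1: three blocks.** We use the standard decomposition, as in Aïdékon and Shi (2014). For $x,y\ge0$, set
$$F_n(x,y):=\mathbf P\big(\min_{k\le n}V_k\ge-x,\ V_n\le-x+y\big).$$
Let $l:=\lfloor n/3\rfloor$, and split the steps into blocks of lengths $l$, $n-2l$ and $l$. On the event above:

- the first block satisfies $\min_{k\le l}V_k\ge-x$;
- the last block satisfies $W_{n-r}-W_n\ge-y$ for all $r\le l$, because $f$ is non-decreasing;
- given these two blocks, the sum of the middle one lies in an interval of length $y$.

By independence and (16),
$$F_n(x,y)\le C\,\mathbf P\big(\min_{k\le l}V_k\ge-x\big)\,\frac{(1+y)^2}{n+1}. \tag{17}$$
When $a=0$, this gives
$$\mathbf P\big(\min_{k\le n}W_k\ge-x,\ W_n\le-x+y\big)\le C(1+x)(1+y)^2(n+1)^{-3/2}. \tag{18}$$

**Step 2: the logarithmic boundary.** Suppose that $\min_{k\le l}V_k\ge-x$, and let $j$ be a stage at which $W$ attains its minimum over $\{0,\dots,l\}$. Up to stage $j$, the walk stays at or above $-x-f_j$, and $W_j\le0$. From stage $j$ to stage $l$, it stays at or above $W_j$. By (18) and (16),
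$$\mathbf P\big(\min_{k\le l}V_k\ge-x\big)\le C\sum_{j=0}^l\frac{(1+x+f_j)^3}{(j+1)^{3/2}(l-j+1)^{1/2}}\le\frac{C(1+x)^3}{\sqrt{l+1}}.$$
For the last inequality, the terms with $j\le l/2$ are handled by the convergence of $\sum_j(1+f_j)^3(j+1)^{-3/2}$. The other terms add up to at most $C(1+x)^3(1+f_l)^3/(l+1)$.

Substituting into (17) gives $F_n(x,y)\le C(1+x)^3(1+y)^2(n+1)^{-3/2}$.

**Step 3: summation.** Split the expectation in Lemma 5.1 according to the integer $r\ge0$ such that $V_n-z\in[u+r,u+r+1)$. Since $z\le x$, the expectation is at most
$$\sum_{r\ge0}e^{-\gamma(u+r)}F_n(x,\,2x+u+r+1)\le C(1+x)^5(1+u)^2e^{-\gamma u}(n+1)^{-3/2}.$$
Since $\gamma\ge1/A$, one has $(1+u)^2e^{-\gamma u/2}\le C$, and the lemma follows. ■

#### A.2 Proof of Lemma 5.2

(i) We use the cyclic argument of Spitzer (1956). Permute the $n$ steps cyclically, starting after an index that minimizes $W_k-(k/n)W_n$. The permuted walk has the same endpoint, and satisfies $W_k\ge(k/n)W_n$ for all $k\le n$. All $n$ cyclic permutations have the same law. Hence
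$$\mathbf P\big(W_k\ge\tfrac knW_n\text{ for all }k\le n,\ -z\le V_n\le z'\big)\ge\tfrac1n\,\mathbf P(-z\le V_n\le z').$$
By concavity, $f_k\ge(k/n)f_n$. So on the event on the left, $V_k\ge(k/n)V_n\ge-z$ for all $k\le n$.

(ii) The case $n=0$ is trivial. By (i), it is enough to find $w$ such that $\mathbf P(|W_n+f_n|\le w)\ge C^{-1}n^{-1/2}$ for all $n\ge1$.

Note that $0\le f_n\le A\sqrt n$. Given $w_0>0$ and $n\ge w_0^2$, the Gaussian approximation to $\mathbf P(|W_n+f_n|\le w_0)$ is at least $C^{-1}w_0/\sqrt n$, with $C$ independent of $w_0$. Choose $w_0$ so large that this is at least twice the Berry–Esseen error. This proves the bound for all $n\ge w_0^2$ and all $w\ge w_0$. For $n<w_0^2$, Chebyshev's inequality gives $\mathbf P(|W_n+f_n|\le w)\ge1/2$ once $w$ is large enough, depending only on $A$. ■
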